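# Sorting Permutations by Reversals in Time $2^{n/2+o(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a deterministic exact algorithm for sorting an arbitrary unsigned permutation by the minimum number of reversals. It uses $2^{s/2+o(s)}n^{O(1)}$ time and space, where $n$ is the size of the permutation and $s\le n$ is its number of singletons. To our knowledge, the best previous guarantee was $2^{s}n^{O(1)}$, obtained by Hannenhalli and Pevzner in 1996 by trying every signing of the singletons. In terms of the reversal distance $d$, the exponential factor drops from $4^d$ to $2^{d+o(d)}$.

We first reduce the problem exactly, hurdles and fortresses included, to polynomially many instances of a parity version of maximum alternating-cycle decomposition, each with at most $s$ nodes. We then solve these by a dynamic program that adds one short trail at a time and keeps only edge sets with a small boundary. The analysis balances two bounds. Each cycle of an optimal decomposition costs at most $\log_2(3/2)<0.585$ in the exponent of the number of states, while a suitable ordering of the cycles saves $0.587$ per cycle.

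**Key words:** sorting by reversals, exact exponential algorithm, alternating-cycle decomposition, dynamic programming, cutwidth.

**AMS subject classifications:** 68Q25, 68R10, 05C45.

## 1 Introduction

Exact methods for hard combinatorial problems usually save work in one of two ways. Branch-and-bound discards partial solutions with a poor bound. It can be very fast in practice, but its worst-case guarantee is often that of plain enumeration. Dynamic programming merges partial solutions that leave the same residual problem [14], and yields a guarantee as soon as the residual problems can be counted. The guarantee improves further if an optimum can be reached through a small family of residual problems (see e.g. [6]).

In this paper we apply the second approach to a problem for which branch-and-bound has been the method of choice. Let $\pi=(\pi_1\ \dots\ \pi_n)$ be a permutation of $\{1,\dots,n\}$. A *reversal* inverts the order of a segment of consecutive entries. *Sorting By Reversals* (SBR) asks for a shortest sequence of reversals that turns $\pi$ into the identity. The length $d(\pi)$ of such a sequence is the classical measure of evolutionary distance between two gene orders when gene orientations are unknown.

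Put $\pi_0=0$ and $\pi_{n+1}=n+1$. Positions $k,k+1$ form an *adjacency* if $|\pi_k-\pi_{k+1}|=1$, and a *breakpoint* otherwise. A position between two breakpoints is a *singleton*. We write $s$ for the number of singletons.

The algorithmic study of SBR goes back to Kececioglu and Sankoff [15] and Bafna and Pevzner [1], who related it to the *Alternating-Cycle Decomposition* (ACD) problem. SBR is NP-hard [7] and APX-hard [5], and it can be approximated within $11/8$ [4]. Its signed version is polynomial, by a theorem of Hannenhalli and Pevzner [13], and is now solvable in nearly linear time [10]. Hannenhalli and Pevzner [12] also showed that it suffices to guess the signs of the singletons, which solves SBR in time $2^sn^{O(1)}$.

Our starting point is the branch-and-price algorithm of Caprara, Lancia and Ng [8]. It searches the same tree of $2^s$ signings and prunes it with a linear programming bound for ACD. It is very effective on instances with up to about 200 elements, but no better worst-case bound is proved for it. We know of no earlier algorithm with running time $O((2-\varepsilon)^n)$ for a fixed $\varepsilon>0$.

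We show (Theorem 4) that every instance of SBR can be solved deterministically in time and space
$$2^{s/2+o(s)}\,n^{O(1)}.$$

The reason for the exponent $s/2$ is the following. In a cycle decomposition, each singleton is visited twice. If the cycles are taken in random order, then at any fixed time we expect at most half of the singletons to have been visited exactly once. On the other hand, the edge set covered so far remembers only the signs of those singletons. This suggests that about $2^{s/2}$ edge sets are enough.

Three obstacles have to be overcome. First, long cycles spoil the random ordering, so we cut them into short trails. Second, short cycles inflate the number of edge sets exponentially, and we compensate with an ordering that is better than random. Third, ACD is only a relaxation of SBR. In [8] the occasional gap between the two is closed by further branching, whereas we need a reduction with polynomial overhead.

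The rest of the paper proceeds as follows. Section 2 fixes the notation and recalls the formula for the signed distance. Section 3 reduces SBR to a parity version of ACD. Section 4, which can be read independently of Section 3, solves that problem. Section 5 combines the two results.

## 2 SBR, Signings and Alternating Cycles

A *two-sided graph* is a 4-regular multigraph, possibly with loops, in which the four half-edges at each node are divided into two *sides* of two half-edges each. We also allow closed curves without nodes. Each of these counts as one connected component and one cycle.

A *pairing* of four half-edges is one of their three partitions into two pairs. A *splitting* of a node is one of the two pairings that join opposite sides. To *split* a node is to delete it and glue its half-edges according to a splitting. An *alternating trail* is a walk without repeated edges that leaves each node on the side opposite to the one on which it entered. A closed alternating trail is called a *cycle*; it may visit a node twice.

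A *signing* $\sigma$ chooses a splitting at every node, and thereby decomposes the graph into cycles. Let $\gamma(\sigma)$ be their number, and let $c(G)=\max_\sigma\gamma(\sigma)$. ACD asks for an *optimal* signing, that is, one with $c(G)$ cycles.

In *Parity ACD* (PACD), each splitting of each node also carries a bit. The *parity* of a signing is the sum of its bits modulo 2. The task is to find, for each of the two parities, an optimal signing of that parity if one exists.

**Remark 1** *Fix pairings at all nodes except one. The trails outside that node join its four half-edges in some pairing $\rho$. Two closed trails pass through the node if it receives the pairing $\rho$, and one otherwise. In particular, changing one pairing changes the number of closed trails by at most one.*

**Lemma 1** *If a loop is a cycle, then it is a cycle of every optimal signing. Suppose next that two edges between distinct nodes $u,v$ form a cycle $C$. If a signing follows $C$ at exactly one of $u,v$, then changing it at the other increases $\gamma$ by one. If it follows $C$ at neither, then changing it at both does not decrease $\gamma$.*

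**Proof.** In the first two cases, the outside pairing $\rho$ of Remark 1 is the splitting that follows the short cycle. In the last case, the first change loses at most one cycle and the second gains one. □

The graph $\hat G(\pi)$ has the positions $0,\dots,n+1$ as its nodes. A *black* edge joins each two consecutive positions, and a *grey* edge joins each two positions that hold consecutive values. This is the breakpoint graph of [1, 8], except that we keep the two parallel edges of every adjacency. The sides of a node are its two colors. Nodes $0$ and $n+1$ have degree two and are treated as interior points of edges.

The sign $+$ at position $k$ is the splitting that pairs the black edge to position $k-1$ with the grey edge to value $\pi_k-1$. The sign $-$ is the other splitting. Positions $0$ and $n+1$ always have sign $+$.

We use the Hannenhalli–Pevzner theorem in the form given by Bergeron, Mixtacki and Stoye [2]. An interval of positions $[i,j]$ with $i<j$ is a *block* if $|\pi_j-\pi_i|=j-i$ and every $\pi_k$ with $i<k<j$ lies between $\pi_i$ and $\pi_j$. Its *direction* is the sign of $\pi_j-\pi_i$. Given a signing $\sigma$:

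- A block is *active* if the signs of both its ends equal its direction.
- A *component* is an active block that is not the union of two shorter active blocks.
- A position of a component *belongs* to it if it is not interior to a smaller component.
- A component $[i,j]$ is *bad* (or unoriented) if $j>i+1$ and all positions belonging to it have the same sign.
- A *chain* is a maximal sequence of components, each beginning where the previous one ends.

The *component tree* has a node for each component and for each chain. The parent of a component is its chain. The parent of a chain is the smallest component that has the chain in its interior. The chain from $0$ to $n+1$ is the root.

A *cover* is a collection of paths in this tree that together contain all bad components. A path with one node costs 1, and any other path costs 2. Let $t(\sigma)$ be the minimum cost of a cover. One may also require each path to end in bad components that lie on no other path; trimming the paths shows that this does not change the minimum.

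A sequence of reversals that sorts $\pi$ also sorts some signed version of $\pi$, and conversely. The signed distance formula therefore gives the following.

**Theorem 1** *([13], [2]) For every permutation $\pi$,*
$$d(\pi)=\min_\sigma\,\bigl(n+1-\gamma(\sigma)+t(\sigma)\bigr),\tag{1}$$
*where $\sigma$ ranges over the signings of $\hat G(\pi)$. From a minimizing signing, a shortest sorting sequence can be computed in polynomial time.*

## 3 An Algorithm for SBR from an Algorithm for ACD

The term $t(\sigma)$ in (1) depends on the signing only through the nested structure of the blocks. We process this structure bottom-up and call a PACD solver at each level. The nesting of blocks is that of the conserved intervals in [3], and our treatment of adjacencies follows an idea of [12]. We include the proofs.

### 3.1 Spines and cells

Write $i\sim j$ if $i=j$ or if $i$ and $j$ are the two ends of a block.

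**Lemma 2** *The relation $\sim$ is an equivalence. All blocks with ends in one class have the same direction, and no two classes interleave.*

**Proof.** Let $i<j<k$. If $[i,j]$ and $[j,k]$ are blocks, their value ranges share only $\pi_j$, so they lie on opposite sides of $\pi_j$. Hence $[i,k]$ is a block of the same direction. If $[i,k]$ and $[i,j]$ are blocks, they have the same direction, and the remaining values fill the positions $j+1,\dots,k$. Hence $[j,k]$ is a block. The case of $[i,k]$ and $[j,k]$ is symmetric.

Now let $[i,j]$ and $[i',j']$ be blocks with $i<i'<j<j'$. The values $\pi_i,\pi_{i'},\pi_j,\pi_{j'}$ are then monotone. The positions common to the two blocks hold exactly the values common to them. So $[i',j]$ is a block, and all four ends are equivalent. □

We call the classes *spines*. The *span* of a spine is the interval from its first member to its last. A *cell* is the interval between two consecutive members of a spine. By Lemma 2, the interior of a cell is partitioned into the spans of some spines, the *children* of the cell. The *root spine* contains $0$ and $n+1$. This hierarchy depends only on $\pi$ and is computable in polynomial time.

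In a spine with at least two members, call a member *active* if its sign equals the direction of the spine. The components are exactly the intervals between consecutive active members of a spine. Thus each spine with at least two active members contributes one chain, and the other spines contribute none.

A spine is *dead* if it contains an adjacency and has no active member. A signing is *normal* if every cell has at most one dead child.

**Lemma 3** *The minimum in (1) is attained by a normal signing.*

**Proof.** Take a minimizer with the fewest dead spines. Suppose that $K_1$ and $K_2$ are dead children of one cell. All their members belong to the smallest component $C$ containing that cell.

To *revive* $K_i$, flip the two signs of one of its adjacencies. By Lemma 1, this does not decrease $\gamma$. In the component tree it only attaches to $C$ a new chain with one component, which is not bad. Among the old components, only $C$ can change its status.

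If $C$ is not bad after reviving $K_1$, then $t$ has not increased. If it is bad, revive $K_2$ as well. Positions of both signs now belong to $C$, so again $t$ has not increased. Either way we obtain a minimizer with fewer dead spines, a contradiction. □

### 3.2 A local form of the cover cost

Assign a *multiplicity* in $\{0,1,2\}$ to each edge of the component tree, and call an edge *used* if its multiplicity is positive. Define the *cost* of a tree node as follows:

(i) if no incident edge is used, the cost is 1 for a bad component and 0 for any other node;

(ii) if exactly one incident edge is used, the cost is its multiplicity;

(iii) otherwise, the cost is 1 if the incident multiplicities have an odd sum, and 0 if not.

**Lemma 4** *The minimum total cost over all assignments of multiplicities equals $t(\sigma)$.*

**Proof.** Given multiplicities, take that many copies of each edge. At a node of type (iii), pair up copies of distinct edges, leaving at most one copy unpaired. This is possible because the multiplicities are at most 2. The copies then form paths, and the number of path ends at a node of type (ii) or (iii) is its cost. Adding a one-node path for each bad node of type (i) gives a cover of the same total cost.

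Conversely, take a cheapest cover of minimum total length, and suppose that three of its paths use an edge $e$. On either side of $e$, their three halves start at the same node. Since we are in a tree, at most one pair of these halves has a common part not contained in the third half. Hence some pair of paths has its common part contained in the third path on both sides of $e$. Replace this pair by the path joining its two left ends and the path joining its two right ends. The result is a shorter cover of no greater cost, a contradiction.

Thus the cover defines multiplicities in $\{0,1,2\}$. The cost of each node is at most the number of paths ending there, with a one-node path counted once. The total is at most $t(\sigma)$. □

It follows that we may maximize $\gamma$ minus the total node cost, jointly over normal signings and multiplicities.

### 3.3 Lists of partial solutions

A *part* is either a span with the edges inside it, or a cell with the edges inside it but without its two end positions. A part is attached to the rest of $\hat G(\pi)$ by four half-edges, its *terminals*: one black and one grey at each extremity. For the root span, we add two dummy terminals at each of $0$ and $n+1$. The sign $+$ pairs these with each other.

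A tree node is *inside* a part if it comes from a spine contained in that part. It is a *top node* if it is inside and has no parent inside. A position of the part is *exposed* if it is not interior to a component inside the part. Except for the root span, all top nodes have the same parent, and all exposed positions belong to that component. We call it the *enclosing component*.

A *partial solution* gives signs to the positions of a part and multiplicities to the parent edges of the nodes inside it. For this purpose the root of the tree gets a dummy parent edge. We consider only normal partial solutions. Each has the following data.

- Its *pairing* is the way its trails join the four terminals.
- Its *weight* is the number of cycles within the part minus the cost of the nodes inside it.
- Its *kind* consists of the set $\Sigma$ of signs of exposed positions, and the number $\nu$ of top nodes with a used parent edge, capped at 2. For a span, the kind also records whether the spine is dead.
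- Its *parity* is the sum modulo 2 of the multiplicities of the parent edges of top nodes.

For a pairing $\rho$ of the terminals, the *$\rho$-score* is the weight plus the number of additional closed trails formed by joining the terminals according to $\rho$. We say that $P'$ *$\rho$-dominates* $P$ if they have the same kind and either $P'$ has a larger $\rho$-score, or they have equal $\rho$-scores and equal parities. This relation is transitive.

A list of partial solutions is *complete* if, for every $\rho$, every partial solution is $\rho$-dominated by an entry. A complete list can be trimmed to constant size by keeping one best entry for each $\rho$, kind and parity.

**Lemma 5** *Let $Y$ be a part, and suppose that complete lists are given for its immediate subparts (the cells of a span, or the child spans of a cell). For every $\rho$, each partial solution on $Y$ is $\rho$-dominated by one whose restrictions to these subparts are list entries.*

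**Proof.** We replace the restrictions one at a time. For a subpart $X$, the rest of the solution together with $\rho$ joins the terminals of $X$ in some pairing $\rho'$. Replace the restriction to $X$ by an entry that $\rho'$-dominates it. Normality and the kind on $Y$ are preserved.

Outside $X$, only the cost of its enclosing component can change. That cost is unchanged if the parity on $X$ is unchanged, and in this case we are done. Otherwise the $\rho'$-score on $X$ has risen by at least one. If the enclosing component is inside $Y$, its cost rises by at most one and the parity on $Y$ stays the same. If it is not inside $Y$, the $\rho$-score on $Y$ strictly increases. □

**Lemma 6** *A complete list for a span can be computed in polynomial time from complete lists for its cells.*

**Proof.** Scan the spine from left to right. Choose a sign for each member, an entry for each cell, and a multiplicity for each component when its right end is reached. At the end, choose a multiplicity for the chain if there is one. The effect of the scanned portion on the remaining choices is determined by:

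- the pairing of its four terminals;
- the number of active members seen, capped at 2;
- the combined data $(\Sigma,\nu,\text{parity})$ of the stretch before the first active member, and of the stretch after the latest one;
- the number of finished components with a used parent edge, capped at 2, and the parity of their multiplicities.

In particular, a component is bad exactly when the set $\Sigma$ of its interior consists of the direction of the spine alone. There are only constantly many such states. Keeping a heaviest choice for each state, we obtain a heaviest solution assembled from list entries for each pairing, kind and parity. By Lemma 5 these form a complete list. □

**Lemma 7** *A complete list for a cell can be computed from complete lists for its children in polynomial time, using polynomially many calls to PACD on graphs with at most $s$ nodes.*

**Proof.** Fix $\rho$ and a kind $(\Sigma,\nu)$. Consider the normal solutions of this kind that are assembled from list entries, and let $P$ be any of them with maximum $\rho$-score. By Lemma 5, it suffices to produce a solution with the same kind, score and parity as $P$.

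In $P$, at most two children suffice to witness $\Sigma$, at most two suffice to witness $\nu$, and at most one is dead. Call these children *special*. For any other child, call an entry *allowed* if it is not dead, its sign set is contained in $\Sigma$, and, in case $\nu<2$, none of its top nodes has a used parent edge. The entries of $P$ are allowed. Every choice of allowed entries gives a normal solution of kind $(\Sigma,\nu)$.

Among the allowed entries of maximum weight for a child, fix one *standard* entry for each pairing that occurs. Any allowed entry can be replaced by a standard one without lowering the score, whatever the other children do. If its weight is maximum, we keep its pairing. If not, we gain at least one in weight and lose at most one by Remark 1.

Make these replacements in $P$. If together they change the parity, omit one replacement that changes the parity, and declare that child special too. We may therefore assume that $P$ uses standard entries outside at most six special children.

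Try all $O(n^6)$ choices of special children and their entries, and join the terminals of the cell according to $\rho$. Replace each child as follows.

(a) If it is special or has only one standard entry, glue its terminals according to the pairing of its entry.

(b) If it has two standard entries, use one node whose sides are given by the third pairing. The bit of each splitting is the parity of the corresponding entry.

(c) If it has three standard entries, use two nodes $z,v$ joined by two edges that form one side at $z$ and lie on different sides at $v$. One splitting of $v$ joins the two outer half-edges of $v$ to each other, and hence also those of $z$. The other splitting of $v$ yields the two remaining pairings, according to the splitting of $z$. No cycle arises within this gadget. Two of the three entries have equal parity, and we attach the terminals so that these are the two remaining pairings. The parity then depends only on the splitting of $v$ and is recorded by its bits. The bits of $z$ are zero.

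In the resulting two-sided graph, the number of cycles differs from the $\rho$-score by a constant, and the two notions of parity differ by a constant. For the right choice of special children, PACD therefore returns the required solution. We keep all normal solutions obtained and trim the list.

It remains to count nodes. An active member pairs its two half-edges into the cell on its left (or its two left terminals) with each other, and likewise on its right. So every entry with an active member has the same pairing, which joins the two left terminals. Hence a non-special child containing an adjacency falls under (a). In a child without an adjacency, every member is a singleton. If it has one member, it has at most two pairings. If it has more, it contains at least two singletons. Thus the graph has at most $s$ nodes. □

A heaviest entry with $\nu=0$ in the list of the root span gives a minimizer of (1), by Lemmas 3 and 4. We have proved the following.

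**Theorem 2** *SBR on a permutation with $s$ singletons can be solved in polynomial time plus polynomially many calls to PACD on two-sided graphs with at most $s$ nodes.*

## 4 A Much Smaller State Space for ACD

Throughout this section, $G$ is a two-sided graph with $N$ nodes, and hence $2N$ edges apart from closed curves. Logarithms are to base 2.

### 4.1 Counting edge sets with a small boundary

Let $Z(G)$ be the average of $2^{\gamma(\sigma)}$ over all signings. The obvious bound $Z(G)\le 2^{c(G)}$ is too weak for our purpose.

**Lemma 8** *If $G$ is connected, then $Z(G)\le 2\,(3/2)^{c(G)-1}$.*

**Proof.** We use induction on $N$. For $N=0$, the graph is one closed curve and $Z(G)=2$. Otherwise let $G_1,G_2$ be the two graphs obtained by splitting some node. Then $Z(G)=(Z(G_1)+Z(G_2))/2$ and $c(G_i)\le c(G)$. If both graphs are connected, the claim follows.

Suppose that $G_1$ is disconnected. It has two connected components $A$ and $B$, one for each glued pair of half-edges. For every signing of the other nodes, $G_2$ has exactly one cycle fewer than $G_1$, by Remark 1. Hence $Z(G_2)=Z(G_1)/2$ and $c(G)=c(A)+c(B)$. It follows that
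$$Z(G)=\tfrac34\,Z(A)Z(B)\le 3\,(3/2)^{c(G)-2}=2\,(3/2)^{c(G)-1}.\qquad\square$$

For an edge set $X$, let $G_X$ be obtained by cutting each edge of $X$ into two edges, each with one *loose end*. A signing decomposes $G_X$ into cycles and $|X|$ open trails between loose ends.

An edge set $S$ of $G_X$ is *balanced* if, at every node, it contains equally many half-edges from the two sides. Its *boundary* $\partial(S)$ is the number of nodes at which it contains exactly two half-edges. The next double count is of a kind familiar from the theory of the Martin polynomial [16].

**Lemma 9** *If $G$ is connected, then $G_X$ has at most $2^{\beta+|X|+1}(3/2)^{c(G)}$ balanced sets $S$ with $\partial(S)\le\beta$.*

**Proof.** A balanced set $S$ is a union of trails of a signing exactly when the signing pairs the two half-edges of $S$ at each boundary node. For a uniformly random signing, this has probability $2^{-\partial(S)}$. A signing $\sigma$ has at most $\gamma(\sigma)+|X|$ trails in $G_X$. Therefore
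$$\sum_{S\text{ balanced}}2^{-\partial(S)}\le 2^{|X|}Z(G),$$
and Lemma 8 gives the claim. □

### 4.2 Ordering the trails

To offset the factor $(3/2)^{c(G)}$, we need an order of the optimal trails along which the boundary stays below roughly $N/2-0.585\,c(G)$. This is a question about the graph in which trails are vertices and shared nodes are edges.

We sort the vertices by correlated Gaussian variables. On regular graphs of large girth, the construction approximates the Gaussian wave functions of [9], which Lyons [17] used to bound bisection width. Taking square roots of probability distributions lets us dispense with both regularity and girth.

**Lemma 10** *Let $T$ be a multigraph with $N$ edges, loops allowed, and maximum degree at most $\lceil\sqrt N\rceil$. Let $m$ be its number of vertices of degree at least 3. The vertices can be ordered so that every initial segment is joined to its complement by at most*
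$$N/2-0.587\,m+O\bigl(N/\log^{1/4}N\bigr)$$
*edges.*

**Proof.** Let $L=\lceil\sqrt{\log N}\rceil$. Call a vertex *ordinary* if its degree is between 3 and $L$, and *absorbing* otherwise. There are at least $m-2N/L$ ordinary vertices.

*Step 1: unit vectors.* For a half-edge $a$, consider the random walk that leaves through $a$ and crosses its edge. On reaching an absorbing vertex, it stays there forever. On reaching an ordinary vertex, it leaves through a uniformly random half-edge other than the one by which it arrived. Let $p_a$ be the distribution of its position after $k$ steps, where $k$ is uniform in $\{1,\dots,L\}$.

For an edge $e$ with halves $a,\bar a$, put $\mu_e=(p_a+p_{\bar a})/2$. For an ordinary vertex $v$, let $\mu_v$ be the average of $p_a$ over the half-edges at $v$. For an absorbing vertex $v$, let $\mu_v$ be the point mass at $v$. Let $x_e=\sqrt{\mu_e}$ and $x_v=\sqrt{\mu_v}$, taken coordinatewise. These are unit vectors in $\mathbb R^{V(T)}$.

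*Step 2: angles.* Let $a$ be a half of $e$ at $v$. If $v$ is absorbing, then $p_{\bar a}$ is the point mass at $v$. So $\mu_e(v)\ge1/2$, and $\angle(x_v,x_e)\le\pi/4$.

Suppose that $v$ is ordinary, of degree $D$. Let $q$ be the average of $p_{a'}$ over the other half-edges $a'$ at $v$, and put $\mu'=(p_a+q)/2$. Since $\mu_v=\frac1Dp_a+\frac{D-1}Dq$, the Cauchy–Schwarz inequality in each coordinate gives
$$\sqrt{\mu_v\,\mu'}\ \ge\ \sqrt{\tfrac1{2D}}\;p_a+\sqrt{\tfrac{D-1}{2D}}\;q .$$
Summing over the coordinates, we get
$$\langle x_v,\sqrt{\mu'}\rangle\ge\sqrt{\tfrac1{2D}}+\sqrt{\tfrac{D-1}{2D}}=\cos\Bigl(\frac\pi4-\arcsin\frac1{\sqrt D}\Bigr).$$

The walk defining $p_{\bar a}$ is the walk defining $q$ delayed by one step. Hence $\|p_{\bar a}-q\|_1\le2/L$, and
$$\|x_e-\sqrt{\mu'}\|_2^2\le\|\mu_e-\mu'\|_1\le1/L .$$
The angle between two unit vectors is at most $\pi/2$ times their distance. Consequently
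$$\angle(x_v,x_e)\le\frac\pi4-\arcsin\frac1{\sqrt D}+\frac{\pi}{2\sqrt L}.$$

For $e=uv$ we have $\angle(x_u,x_v)\le\angle(x_u,x_e)+\angle(x_e,x_v)$. Summing over all $2N$ half-edges yields
$$\sum_{uv\in E(T)}\frac{\angle(x_u,x_v)}\pi\ \le\ \frac N2-\sum_{v\text{ ordinary}}g(\deg v)+\frac N{\sqrt L},\qquad g(D)=\frac D\pi\arcsin\frac1{\sqrt D}.\tag{2}$$
Here $g(3)=0.5877\ldots$, and $g(D)\ge\sqrt D/\pi>0.63$ for $D\ge4$. So the right-hand side of (2) is at most $N/2-0.587\,m+O(N/\sqrt L)$.

*Step 3: thresholds.* Let $\xi$ be a standard Gaussian vector in $\mathbb R^{V(T)}$, and put $\tau_v=\langle\xi,x_v\rangle$. We claim that a fixed threshold $\theta$ separates $\tau_u$ from $\tau_v$ with probability at most $\varphi/\pi$, where $\varphi=\angle(x_u,x_v)$.

The pair $(\tau_u,\tau_v)$ is distributed as $A\cos(\varphi/2)\pm B\sin(\varphi/2)$, with $A,B$ independent standard Gaussians. Given $B$, separation means that $A\cos(\varphi/2)$ lies in an interval of fixed length centered at $\theta$. This is most likely for $\theta=0$. There the probability of separation is $\varphi/\pi$, as in hyperplane rounding [11]. The claim follows.

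*Step 4: concentration.* Choose $L-1$ thresholds that divide the real line into $L$ slabs of equal Gaussian measure. For each threshold, count the edges that it separates; the expectation is bounded by (2). For each slab, count the half-edges at vertices $v$ with $\tau_v$ in that slab; the expectation is $2N/L$.

Each of these $2L-1$ counts is a sum of at most $2N$ indicators. The support of each $x_v$ has size at most $L^{L+1}=N^{o(1)}$, since the walks continue only through ordinary vertices. Reversing the walks shows that a coordinate $\xi_w$ affects at most $\deg(w)N^{o(1)}\le N^{1/2+o(1)}$ indicators. So each indicator is independent of all but $N^{1/2+o(1)}$ others, and each count has variance at most $N^{3/2+o(1)}$.

By Chebyshev's inequality, for large $N$ there is an outcome in which all the counts are within $N/L$ of their expectations. Order the vertices by $\tau_v$, breaking ties arbitrarily. An initial segment consists of some whole slabs and a portion of one more. That portion changes the number of leaving edges by at most $3N/L$. □

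For cubic graphs with $m$ vertices, Lemma 10 gives $0.163\,m+o(m)$. We need at most $(\frac34-\log\frac32)m\approx0.16504\,m$, so the classical constant $1/6$ for cubic bisections [18] would just fail.

### 4.3 The dynamic program

Assume for now that $G$ is connected and has no cycle with fewer than three edges. Put
$$\lambda=\lceil\sqrt N\rceil,\qquad U=2^{\,N/2+N/\log^{1/5}N}.$$

Let $X$ be a set of at most $4\lambda$ edges, and let $M$ be a perfect matching of the loose ends of $G_X$. A *piece* is an alternating trail of $G_X$ that makes at most $\lambda$ node visits and either is closed or joins two loose ends matched by $M$. There are $2^{O(\sqrt N)}$ pieces, since a trail has two possible continuations at each visit.

Edge-disjoint pieces prescribe the same splitting at any node they share. So a partition of $G_X$ into pieces defines a signing of $G$. Its number of cycles is the number of closed pieces plus a quantity determined by $X$ and $M$.

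The procedure in Figure 1 builds such partitions piece by piece. It stores one family of pieces for each covered edge set and parity.

```
procedure Table(X, M, β);
begin
  store the empty family under the key (∅, 0);
  for each stored key (S, p), in order of increasing |S|, do
    for each piece Q edge-disjoint from S with ∂(S ∪ Q) ≤ β do begin
      p' := p + the bits of the splittings prescribed by Q
                at nodes not touched by S  (mod 2);
      F := the family stored under (S, p), together with Q;
      store F under (S ∪ Q, p'), unless a family with at least
        as many closed pieces is already there;
      if there are more than U keys then stop without output
    end;
  output the signings stored under (E(G_X), 0) and (E(G_X), 1), if any
end.
```

Figure 1: The dynamic program with boundary limit $\beta$.

**Lemma 11** *PACD on a connected two-sided graph with no cycle of fewer than three edges can be solved in time $2^{N/2+o(N)}$.*

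**Proof.** If $N$ is below a suitable absolute constant, enumerate all signings. Otherwise run the procedure for all $X$, all $M$ and all $\beta\in\{0,\dots,N\}$. Among the signings produced, retain those with the most cycles, one for each parity that occurs. There are $N^{O(\sqrt N)}$ runs, and each takes time $U\,2^{O(\sqrt N)}$. This gives the stated bound.

Let $\sigma^*$ be any optimal signing. We show that some run produces an optimal signing of the same parity.

On each cycle of $\sigma^*$ with $\ell>\lambda$ edges, choose $\lceil\ell/\lambda\rceil\le2\ell/\lambda$ edges that cut it into trails with at most $\lambda$ visits each. These edges form a set $X$ with $|X|\le4N/\lambda\le4\lambda$. Let $M$ match the two ends of each open trail. The trails of $\sigma^*$ now partition $G_X$ into pieces.

Form a multigraph $T$ with these pieces as vertices. For each node of $G$, add an edge between the two pieces that visit it, which is a loop if one piece visits it twice. Then $T$ has $N$ edges, and the degree of a piece is its number of visits. At least $c(G)-4\lambda$ pieces are closed, and each of them has degree at least 3.

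Order the pieces as $Q_1,Q_2,\dots$ by Lemma 10, and put $S_i=Q_1\cup\dots\cup Q_i$. The boundary $\partial(S_i)$ is the number of edges of $T$ leaving $\{Q_1,\dots,Q_i\}$. Hence
$$\beta:=\max_i\partial(S_i)\le N/2-0.587\,c(G)+O\bigl(N/\log^{1/4}N\bigr).$$

Consider the run with these $X$, $M$ and $\beta$. Every stored edge set is balanced. By Lemma 9 and the inequality $\log(3/2)<0.585$, the number of keys is at most
$$2\cdot2^{\beta+4\lambda+1}(3/2)^{c(G)}\le2^{\,N/2+O(N/\log^{1/4}N)}\le U .$$
So this run is not stopped.

Let $p_i$ be the sum modulo 2 of the bits of $\sigma^*$ at the nodes touched by $S_i$. By induction on $i$, the key $(S_i,p_i)$ is stored with at least as many closed pieces as there are among $Q_1,\dots,Q_i$. For the last $i$, this gives a signing with the parity of $\sigma^*$ and at least as many cycles. □

### 4.4 Removing cycles with one or two edges

**Theorem 3** *ACD and PACD on any two-sided graph with $N$ nodes can be solved deterministically in time $2^{N/2+o(N)}$.*

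**Proof.** Closed curves without nodes are simply counted and removed. If there is no cycle with one or two edges, apply Lemma 11 to each connected component and combine the results. If a loop is a cycle, split its node so as to follow it, as Lemma 1 requires, and continue.

Suppose that two edges between distinct nodes $u,v$ form a cycle $C$. Let $G'$ be obtained by splitting both nodes so as to follow $C$, and $G''$ by splitting both in the other way. By Lemma 1, every optimal signing of $G$ comes from $G'$ or from $G''$. Moreover, flipping $u$ and $v$ turns an optimal signing of the second sort into one of the first sort. For ACD it therefore suffices to continue with $G'$, which proves the claim for ACD.

For PACD, solve PACD on $G'$ recursively. If both parities occur, we are done. Otherwise all optimal signings of $G$ that come from $G''$ share one parity, because flipping $u$ and $v$ changes the parity by a fixed amount. A single ACD call on $G''$ finds such a signing if one exists. The recursion thus follows one branch and makes at most $N$ additional ACD calls. □

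## 5 The Overall Algorithm

Combining Theorems 1, 2 and 3 gives our main result.

**Theorem 4** *For every unsigned permutation $\pi$ with $n$ elements and $s$ singletons, a shortest sorting sequence of reversals can be computed deterministically in time and space $2^{s/2+o(s)}n^{O(1)}$. In particular, SBR can be solved in time $2^{n/2+o(n)}=O(1.415^n)$.*

A reversal removes at most two breakpoints, and there are no more singletons than breakpoints. Hence $s\le2d(\pi)$. Enumerating the signings of the singletons therefore takes time $4^{d(\pi)}n^{O(1)}$, whereas Theorem 4 gives the following.

**Corollary 1** *SBR can be solved in time $2^{d+o(d)}n^{O(1)}$, where $d=d(\pi)$.*

Theorem 3 also applies to the double-cut-and-join distance of [19]. Consider two unsigned genomes with only circular chromosomes, each containing the same $N$ genes once. Their adjacencies form a two-sided graph $G$, with one side for each genome. Minimizing the signed distance over all gene orientations gives $N-c(G)$, which is therefore computable in time $2^{N/2+o(N)}$.

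These are asymptotic worst-case results. The algorithm needs exponential memory, its lower-order terms are large, and it has not been implemented. We do not claim that it competes with branch-and-price at the sizes treated in [8]. We leave open whether the exponent $s/2$ can be attained in polynomial space, and whether it can be lowered.
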